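# A short proof of the contraction guarantee for data-driven polytopes of stable switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the probabilistic contraction guarantee of Wang and Jungers for a polytope computed from independent uniform samples of a stable black-box switched linear system. We derive it from one supporting hyperplane and Markov's inequality, together with a classical half-space count whose short proof is included. Almost-invariant sets, worst-case violating sets and packing numbers are not needed. The contraction rate is unchanged, and the failure bound $\mathcal B$ improves to $\mathcal B^{n/2}$ in dimension $n\ge2$. The cap angle is assumed to satisfy $\theta<\pi/4$. This condition is implicit in the original argument, and an example shows that it cannot simply be dropped. A second example exhibits a gap in the original argument, which the new proof avoids.

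## I. Introduction

A switched linear system evolves by applying, at each step, one matrix from a finite family. Its behavior under arbitrary switching can be certified by a convex set that every matrix maps into a known multiple of itself. If the matrices are unknown, this inclusion can be tested only at observed states, and it has to be extended from the sample to the whole set.

For ellipsoids, such an extension is obtained in [1] by scenario optimization. In [2], a covering argument with antipodal caps gives a guarantee for every feasible quadratic certificate, and noisy observations are treated in [3]. The polyhedral case is due to Wang and Jungers [4]. Their main result, [4, Theorem 2], bounds the contraction rate of a data-driven polytope in terms of its shape near each vertex. We know of no proof other than theirs. It introduces almost-invariant sets, argues that the worst violating set is a cap centered at a vertex, estimates the convex hull of the polytope with a cone removed, and concludes with covering and packing numbers.

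Here, we replace these steps by one observation: if the claimed rate fails, then at many directions the nearby samples all lie on one side. This property does not involve the polytope, so Markov's inequality applies to the measure of the set of such directions. For $\theta<\pi/4$, the range in which the argument of [4] is meaningful, we recover the theorem for any initial C-polytope, symmetric or not, and with a smaller failure probability when $n\ge3$.

Several ingredients are borrowed. The iteration and the rate come from [4], and antipodal symmetry is exploited in [1], [2]. The half-space count is Wendel's argument [5], based on Schläfli's recurrence. Computing the mean measure of a random set pointwise goes back at least to Robbins [6].

Section II states the problem, and Section III recalls the iteration. The guarantee is proved in Section IV, and Section V gives the two examples.

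**Notation.** Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\mu$ is the uniform probability measure on the unit sphere $\mathbb S_{n-1}\subset\mathbb R^n$. A C-polytope is a bounded convex polytope $S$ with the origin in its interior. Its vertex set is $\mathcal V(S)$, and its gauge is $\|x\|_S:=\min\{\lambda\ge0:x\in\lambda S\}$. For $u\ne0$ and $t\in[0,\pi/2]$, the cap $Cap(u,t):=\{x\in\mathbb S_{n-1}:u^Tx\ge\|u\|\cos t\}$ has measure
$$
m(t):=c_n\int_0^t\sin^{n-2}\tau\,d\tau=\tfrac12\,\mathcal I\!\left(\sin^2t;\tfrac{n-1}2,\tfrac12\right),
$$
where $c_n$ is fixed by $m(\pi/2)=1/2$ and $\mathcal I$ is the regularized incomplete beta function.

## II. Preliminaries and problem statement

Consider the system
$$
x(t+1)=A_{\sigma(t)}x(t),\qquad \sigma(t)\in\mathcal M:=\{1,\dots,M\},\tag{1}
$$
and let $\rho(\mathcal A)$ be the joint spectral radius of $\mathcal A:=\{A_1,\dots,A_M\}$. A set $S$ is *$\lambda$-contractive* if $A_\sigma S\subseteq\lambda S$ for all $\sigma\in\mathcal M$. Values $\lambda>1$ are allowed.

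The sample $\omega_N=\{(x_i,\sigma_i)\}_{i=1}^N$ consists of $N\ge1$ independent uniform points of $\mathbb S_{n-1}\times\mathcal M$. The successor of $x_i$ also determines that of $-x_i$, so we put
$$
D_\sigma:=\{\pm x_i:\sigma_i=\sigma\}.
$$

**Definition 1.** A C-polytope $S$ is *feasible* if
$$
\|A_\sigma x\|_S\le\|x\|_S,\qquad\forall\sigma\in\mathcal M,\ \forall x\in D_\sigma.\tag{2}
$$

Fix $\theta\in(0,\pi/4)$ and let $\epsilon:=m(\theta)$. For a C-polytope $S$, define
$$
d_{\min}(u,S):=\min\{\|x\|:x\in\partial S,\ x/\|x\|\in Cap(u,2\theta)\},\tag{3}
$$
$$
\lambda(S):=\max_{u\in\mathcal V(S)}\frac{\|u\|}{\cos(2\theta)\,d_{\min}(u,S)},\qquad
\mathcal B(\epsilon;N):=\frac{M(1-\epsilon/M)^N}{m(\theta/2)}.\tag{4}
$$
These are exactly the rate and the failure bound of [4, Theorem 2], where $\lambda(S)$ is written $1/\underline\gamma\big(S,\mathcal I(\sin^2(2\theta);\frac{n-1}2,\frac12)/2\big)$. The problem is to show that the polytope $S$ of the next section is $\lambda(S)$-contractive with probability at least $1-\mathcal B(\epsilon;N)$.

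**Remark 1.** The theorem in [4] is printed for all $\epsilon\in(0,1/2)$, that is, for all $\theta<\pi/2$. However, its proof evaluates $\underline\gamma$ at a cap of angle $2\theta$, and $\underline\gamma$ is defined only for caps smaller than a hemisphere. This is the condition $\theta<\pi/4$. Example 1 shows that the printed statement is false if no restriction is imposed.

## III. The data-driven polytope

Starting from a C-polytope $\tilde R_0:=X$, the iteration of [4] is
$$
\tilde R_{k+1}:=\operatorname{conv}\Big(\tilde R_k\cup\big\{A_\sigma x/\|x\|_{\tilde R_k}:\sigma\in\mathcal M,\ x\in D_\sigma\big\}\Big).\tag{5}
$$
We need only the following fact about it. This is essentially [4, Theorem 1], and we include a proof for completeness.

**Lemma 1.** If $\rho(\mathcal A)<1$, then $\tilde R_k$ converges to a feasible C-polytope $\tilde R_\infty(\omega_N)$.

Proof: The sets $\tilde R_k$ increase. By induction, they stay in the convex hull of all trajectories starting in $X$, which is bounded. Hence, for each $x\in\bigcup_\sigma D_\sigma$, the gauge $\|x\|_{\tilde R_k}$ decreases to some $g(x)>0$. Let $S$ be the convex hull of $X$ and the finitely many points $A_\sigma x/g(x)$, $x\in D_\sigma$. Since $0\in X$,
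$$
\tilde R_{k+1}\subseteq S\subseteq\alpha_k\tilde R_{k+1},\qquad \alpha_k:=\max_x\|x\|_{\tilde R_k}/g(x)\to1.
$$
Thus $\tilde R_k\to S$ and $g(x)=\|x\|_S$. Now $A_\sigma x/g(x)\in S$ is condition (2). $\Box$

## IV. Probabilistic contraction guarantee

### A. One-sided directions

We first turn a failure of contraction into a property of the sample alone.

**Definition 2.** A direction $z\in\mathbb S_{n-1}$ is *one-sided* for mode $\sigma$ if some $v\in\mathbb R^n$ satisfies
$$
v^Tz\ge0\qquad\text{and}\qquad v^Tx<0,\quad\forall x\in D_\sigma\cap Cap(z,3\theta/2).\tag{6}
$$
The set of these directions is denoted by $Z_\sigma$.

Since $D_\sigma=-D_\sigma$, we have $Z_\sigma=-Z_\sigma$.

**Proposition 1.** Let $\theta\in(0,\pi/4)$. If some feasible C-polytope $S$ is not $\lambda(S)$-contractive, then $\mu(Z_\sigma)\ge m(\theta/2)$ for some $\sigma\in\mathcal M$.

Proof: By convexity, $A_\sigma u\notin\lambda(S)S$ for some vertex $u$ and some mode $\sigma$. Hence some facet inequality $c^Ty\le1$ of $S$ has $c^TA_\sigma u>\lambda(S)$. Put
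$$
w:=A_\sigma^Tc,\qquad e:=u/\|u\|,\qquad v:=w-(w^Te)e.
$$
For every $x\in D_\sigma\cap Cap(u,2\theta)$, relations (2)–(4) give
$$
w^Tx\le\|A_\sigma x\|_S\le\|x\|_S\le\frac1{d_{\min}(u,S)}\le\frac{\lambda(S)\cos(2\theta)}{\|u\|}<(w^Te)(e^Tx),
$$
that is, $v^Tx<0$.

If $z\in Cap(u,\theta/2)$, then $Cap(z,3\theta/2)\subseteq Cap(u,2\theta)$, so $z\in Z_\sigma$ whenever $v^Tz\ge0$. As $v\perp u$, this holds on at least half of $Cap(u,\theta/2)$. The antipodal set is disjoint from this one and also lies in $Z_\sigma$. $\Box$

### B. Contraction analysis

To show that a fixed direction is rarely one-sided, we use the following form of Wendel's bound [5].

**Lemma 2.** Let $y_1,\dots,y_K$ be independent random vectors in $\mathbb R^d$, with each $y_i$ distributed as $-y_i$. For any $s\in(0,1)$,
$$
\mathbb P\big(\exists v:\ v^Ty_i<0\ \ \forall i\big)\le s^{1-d}\Big(\frac{1+s}2\Big)^{K-1}.
$$

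Proof: For $K=0$ the bound exceeds one. For $K\ge1$, let $C(K,d)$ be the largest number of open cells cut out by $K$ hyperplanes through the origin of $\mathbb R^d$. Then $C(1,d)=C(K,1)=2$. Each cell split by the last hyperplane meets it in a different cell of the induced arrangement, so $C(K,d)\le C(K-1,d)+C(K-1,d-1)$. By induction, $C(K,d)\le2s^{1-d}(1+s)^{K-1}$.

Among the $2^K$ families $(\pm y_1,\dots,\pm y_K)$, those admitting a vector $v$ correspond to the cells cut out by the hyperplanes $y_i^\perp$ (there are none if some $y_i=0$). All these families have the same law, so the probability is at most $2^{-K}C(K,d)$. $\Box$

The next lemma serves only to express the final bound in terms of $\mathcal B$. It is a direct computation with the function $m$, carried out in the appendix.

**Lemma 3.** For $\theta\in(0,\pi/4)$, there is $s\in(0,1)$ such that $q:=(1-s)\,m(3\theta/2)/m(\theta)$ satisfies
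$$
q\ge\frac n2\qquad\text{and}\qquad\frac{2s^{2-n}}{1+s}\le m(\theta/2)^{1-q}.
$$

We can now prove the guarantee.

**Theorem 1.** Let $n\ge2$, $\theta\in(0,\pi/4)$ and $\epsilon=m(\theta)$, and let $\omega_N$ be i.i.d. uniform on $\mathbb S_{n-1}\times\mathcal M$. With probability at least $1-\mathcal B(\epsilon;N)^{n/2}$, every feasible C-polytope $S$ is $\lambda(S)$-contractive for System (1).

In particular, if $\rho(\mathcal A)<1$ and $X$ is any C-polytope, then $\tilde R_\infty(\omega_N)$ is $\lambda(\tilde R_\infty(\omega_N))$-contractive with probability at least $1-\mathcal B(\epsilon;N)$.

Proof: We may assume $\mathcal B:=\mathcal B(\epsilon;N)<1$. Take $s$ and $q$ from Lemma 3, and fix $z\in\mathbb S_{n-1}$ and $\sigma\in\mathcal M$.

The number $K$ of points of $D_\sigma$ in $Cap(z,3\theta/2)$ is binomial with parameters $N$ and $2m(3\theta/2)/M$. Given $K$, these points are independent and uniform on the cap. Their projections $y=x-(z^Tx)z$ are therefore independent symmetric vectors in $z^\perp\cong\mathbb R^{n-1}$. If (6) holds, then $v^Ty<0$ for all of them, because $z^Tx>0$. By Lemma 2,
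$$
\mathbb P(z\in Z_\sigma)\le\frac{2s^{2-n}}{1+s}\,\mathbb E\Big[\Big(\frac{1+s}2\Big)^{K}\Big]
=\frac{2s^{2-n}}{1+s}\Big(1-\frac{q\epsilon}M\Big)^N.
$$

The condition $z\in Z_\sigma$ is semialgebraic in $(z,x_1,\dots,x_N)$, hence measurable, and Fubini's theorem gives the same bound for $\mathbb E\,\mu(Z_\sigma)$. Markov's inequality, Lemma 3 and Bernoulli's inequality $1-q\epsilon/M\le(1-\epsilon/M)^q$ now yield
$$
\mathbb P\big(\exists\sigma:\mu(Z_\sigma)\ge m(\theta/2)\big)
\le\sum_{\sigma\in\mathcal M}\frac{\mathbb E\,\mu(Z_\sigma)}{m(\theta/2)}
\le\frac{M(1-\epsilon/M)^{qN}}{m(\theta/2)^q}
\le\mathcal B^q\le\mathcal B^{n/2}.
$$
Proposition 1 gives the first statement. The second follows from Lemma 1 and $\mathcal B^{n/2}\le\mathcal B$. $\Box$

## V. Examples

The two examples below are not used in the proof. In both, $n=2$, $M=1$, $m(t)=t/\pi$, and $e_1,e_2$ is the standard basis.

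**Example 1 (the angle must be restricted).** Take $A=2e_1e_2^T$, which is nilpotent, with $X=\operatorname{conv}\{\pm e_1,\pm e_2\}$ and $N=3$. Almost surely, $\tau:=\min_i|e_1^Tx_i|/|e_2^Tx_i|$ is positive. The iterates are $\operatorname{conv}\{\pm b_ke_1,\pm e_2\}$, where
$$
b_0=1,\qquad b_{k+1}=\max\{b_k,\ 2/(1+\tau/b_k)\}.
$$
Hence $b_\infty\le\max\{1,2/(1+\tau/2)\}<2$, and the smallest valid contraction rate is $2/b_\infty>1$.

For $\theta>\pi/4$, the formula printed in [4] amounts to (3)–(4) with $2\theta$ replaced by $\pi-2\theta$. As $\epsilon\to1/2$, that rate tends to $1$ for each sample, so the probability that it is valid tends to $0$. The claimed lower bound $1-\mathcal B(\epsilon;3)$ tends to $1/2$.

**Example 2 (covering alone does not give the rate).** The proof in [4] deduces the rate from the absence of violating caps of angle larger than $2\theta$; see [4, Remark 1]. This implication can fail for a non-symmetric polytope.

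Take $\theta=\pi/8$, $A=\operatorname{diag}(0,1/2)$ and $D_1=\{\pm e_1,\pm e_2\}$. Every cap of angle $2\theta$ meets $D_1$. Every C-polytope is feasible, and so is left unchanged by (5). For $L\ge21$, let
$$
S=\operatorname{conv}\{p_j:|j|\le8\},\qquad p_j=L^{-|j|}\big(\cos\tfrac{j\pi}8,\ \sin\tfrac{j\pi}8\big)^T.
$$
The points $p_i$ within angle $\pi/4$ of $p_j$ have length at least $L^{-2}\|p_j\|$, and consecutive ones are $\pi/8$ apart. Thus $d_{\min}(p_j,S)\ge L^{-2}\|p_j\|\cos(\pi/16)$, which gives $\lambda(S)<\frac32L^2$.

On the other hand, the unit vector $c=p_7/\|p_7\|$ satisfies $c^Tp_j\le0$ for $|j|\le3$. Hence $c^Ty\le L^{-4}$ on $S$, and $\|e_2\|_S\ge L^4\sin(\pi/8)$. It follows that
$$
\|Ap_1\|_S\ge\tfrac12L^3\sin^2(\pi/8)>L^3/14\ge\tfrac32L^2,
$$
so $S$ is not $\lambda(S)$-contractive. This does not conflict with Theorem 1, which is probabilistic. It explains why Definition 2 records on which side the nearby samples lie.

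## VI. Conclusions

For stable systems, uniform sampling and $\theta<\pi/4$, we have given a self-contained proof of the contraction guarantee of [4]. A violated facet inequality produces a half-cap of one-sided directions, and Markov's inequality shows that so many such directions are unlikely. The argument covers all feasible C-polytopes at once, keeps the original rate, and replaces the failure bound $\mathcal B$ by $\mathcal B^{n/2}$.

## Appendix

**Proof of Lemma 3**: For $n=2$, take $s=1/9$. Then $q=4/3$, $m(\theta/2)\le1/8$, and $2/(1+s)=9/5\le8^{1/3}$.

For $n\ge3$, take $s=1/5$. With $h=1-\cos t$, the substitution $1-\cos\tau=ah$ gives
$$
\frac{m(t)}{(1-\cos t)\sin^{n-3}t}=c_n\int_0^1\Big(\frac{a(2-ah)}{2-h}\Big)^{(n-3)/2}da,
$$
which is nondecreasing in $t\in(0,\pi/2]$. Comparing $t=\theta/2$ with $t=\pi/2$, we get
$$
m(\theta/2)\le\tfrac12\big(1-\cos(\pi/8)\big)<1/25.
$$
The function $f(t):=\sin(3t/2)/\sin t=2\cos(t/2)-1/(2\cos(t/2))$ is decreasing, with $f(\pi/8)>1.45$ and $f(\pi/4)>1.3$. Comparing $t=\theta$ with $t=3\theta/2$, we get
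$$
q\ge\tfrac45f(\theta/2)^2f(\theta)^{n-3}\ge\tfrac53(1.3)^{n-3}\ge\tfrac53+\tfrac{n-3}2>\tfrac n2.
$$
Therefore $m(\theta/2)^{1-q}\ge25^{q-1}\ge5^{1/3}\,5^{n-2}\ge\frac53\,5^{n-2}=2s^{2-n}/(1+s)$. $\Box$
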